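# Optimal Bregman quantization: sharp conditions for existence and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that $L^r$-optimal quantizers with respect to a Bregman divergence exist at every level for every $r\ge2$ and every strictly convex $C^1$ generator $F$, under the usual moment assumption alone. This holds in $\mathbb R^d$ and in any separable Banach space. The statement fails for every $r<2$, and in one dimension we determine exactly for which $F$ it fails. We then prove a Trushkin type uniqueness theorem for every $r\ge2$, and a converse: for smooth $F$ with $F''>0$ and any fixed level $n\ge2$, all log-concave distributions have a unique optimal quantizer if and only if $F''$ is log-concave. When $r=n=2$ the converse needs no additional regularity. In particular, the recently claimed uniqueness for log-convex $F''$ does not hold.

## 1 Introduction

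Clustering and optimal quantization both aim to summarize a distribution by a few codewords. When the loss is a power of a norm on $\mathbb R^d$, optimal quantizers exist as soon as the error is finite [8]. On the real line, for powers at least one, they are unique when the density is log-concave, by theorems of Trushkin [13] and Kieffer [9]. Banerjee et al. [1] extended $k$-means clustering to the Bregman divergence
$$\phi_F(\xi,x)=F(\xi)-F(x)-\langle\nabla F(x)\,|\,\xi-x\rangle$$
of a strictly convex $C^1$ function $F$ on an open convex set $U$. In this paper we ask when existence and uniqueness persist for the loss $\phi_F^{r/2}$.

For $r=2$, Fischer [6] proved existence, also in infinite dimension, under conditions on the behaviour of $\phi_F(\xi,\cdot)$. Brécheteau, Fischer and Levrard [5] treated a trimmed criterion when $F$ is $C^2$ and the closed convex hull of the support lies inside $U$. The closest results to ours are those of Boutoille and Pagès [3, Theorems 5.1 and 7.1], restated in [4]. For $r=2$, $d\ge2$ and $U$ unbounded, they require
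$$\liminf_{|x|\to\infty,\ x\in U}\phi_F(\xi,x)=\sup_{x\in U}\phi_F(\xi,x),\qquad \xi\in U.\tag{1}$$
For $r>2$ they require (1) in every dimension, a continuous positive definite Hessian, and a condition at each point of $\partial U$.

Our first result removes all these assumptions, for every $r\ge2$ and in every separable Banach space. We minimize over all affine minorants of $F$ and show that an optimal minorant must touch $F$ inside $U$. For $r=2$, the use of support planes goes back to Bock [2] and to Pötzelberger and Strasser [12], who study the equivalent problem of maximizing the expectation of a convex function of the conditional mean over partitions. The main novelty is therefore the case $r\neq2$. We show that the range $r\ge2$ cannot be enlarged. For $r<2$ and $d=1$ we give a necessary and sufficient condition on $F$ for all distributions to have optimal quantizers.

Our second result concerns uniqueness on the line. Theorem 8.1 of [3] asserts it for $r=2$ and log-concave distributions when $F''$ is either log-concave or log-convex. The setting where $r=2$ and both the density and $F''$ are log-concave is also analysed by Lyu, Suen and Zhang [10]. We extend the log-concave case to every $r\ge2$, and we allow log-concavity to hold only after a change of variable. We also prove that log-concavity of $F''$ is necessary for uniqueness over all log-concave distributions. Thus the log-convex case of [3, Theorem 8.1] is false, in particular for the Kullback–Leibler, Itakura–Saito and logistic divergences. The change of variable provides classes of distributions for which these three divergences do have unique quantizers.

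Two limitations remain. For $r<2$ our characterization of existence is one-dimensional. Outside the case $r=n=2$, the converse to uniqueness assumes that $F$ is $C^4$ with $F''>0$.

Section 2 collects definitions and elementary properties. Sections 3 and 4 deal with existence for $r\ge2$ and $r<2$ respectively. Section 5 deals with uniqueness. No proof relies on the theorems of [3].

## 2 Definitions and background

### 2.1 Distortion function and stationary quantizers

Let $E$ be $\mathbb R^d$ or, more generally, a separable Banach space with duality bracket $\langle\cdot|\cdot\rangle$. Integrals of $E$-valued functions are Bochner integrals. Throughout, $U\subset E$ is nonempty, open and convex, and $F:U\to\mathbb R$ is strictly convex and $C^1$. We write
$$\phi=\phi_F,\qquad q=r/2,\qquad \ell_x(\xi)=F(x)+\langle\nabla F(x)|\xi-x\rangle .$$
Thus $\phi(\cdot,x)=F-\ell_x$ is positive except at $x$. Let $P$ be a probability measure on $U$ satisfying the moment assumption of [3]:
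$$\int_U\big(\|\xi\|\vee|F(\xi)|\big)^q\,P(d\xi)<\infty.\tag{2}$$
The distortion at level $n$ is
$$G_{r,n}(x)=\int_U\min_{1\le i\le n}\phi(\xi,x_i)^q\,P(d\xi),\qquad x\in U^n .$$
Its minimizers on $U^n$ are the *optimal $n$-quantizers*. Uniqueness is always understood up to the order of the components. The open and closed cells of $x$ are
$$O_i=\{\xi\in U:\phi(\xi,x_i)<\phi(\xi,x_j)\ \forall j\ne i\},\qquad \bar C_i=\{\xi\in U:\phi(\xi,x_i)\le\phi(\xi,x_j)\ \forall j\}.$$

**Definition 2.1.** Let $r\ge2$. An $n$-tuple $x\in U^n$ is *stationary* if $P(O_i)>0$ for every $i$, if $P(\bigcup_iO_i)=1$, and if it satisfies the master equation (with $0^0=1$)
$$\int_{O_i}(\xi-x_i)\,\phi(\xi,x_i)^{q-1}P(d\xi)=0,\qquad i=1,\dots,n.\tag{3}$$

### 2.2 First properties

Let $\mathcal A$ be the convex set of continuous affine functions $\ell$ such that $\ell\le F$ on $U$.

**P1.** *Barycentres.* If a probability measure with a finite first moment is carried by an open convex set, its barycentre lies in that set. Otherwise the Hahn–Banach theorem would give a continuous affine function which is positive on the set and zero at the barycentre.

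**P2.** *Contact.* If $\ell\in\mathcal A$ and $\ell(x)=F(x)$ for some $x\in U$, then $x$ minimizes $F-\ell$, so $\ell=\ell_x$. Such an $x$ is unique.

**P3.** *Compactness.* Every sequence $(\ell^k)$ in $\mathcal A$ has a subsequence which converges pointwise on $U$, either to an element of $\mathcal A$ or to the constant $-\infty$.

Indeed, unless $\ell^k\to-\infty$ everywhere on $U$, there are $\xi_0\in U$ and $M$ with $\ell^k(\xi_0)\ge-M$ along a subsequence. Enlarging $M$, we have $F\le M$ on a ball of radius $\varepsilon$ around $\xi_0$ contained in $U$. Then $|\ell^k(\xi_0)|\le M$ and the linear part of $\ell^k$ has norm at most $2M/\varepsilon$. Closed balls of the dual of $E$ are weak-$*$ sequentially compact, which gives the claim.

**P4.** *In $\mathbb R^d$, assumption (2) is minimal.* The convex function $\phi(\cdot,x)$ vanishes at $x$ and has a positive minimum on a small sphere around $x$, so it grows at least linearly. Hence $|\xi|\vee|F(\xi)|\le C_x(1+\phi(\xi,x))$. If (2) fails, $G_{r,n}$ is therefore identically infinite.

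**P5.** *Dimension one.* Here $\phi(\xi,x)=\int_x^\xi(\xi-y)\,dF'(y)$, which strictly increases as $x$ moves away from $\xi$ on either side. For $u<v$,
$$\phi(\xi,u)-\phi(\xi,v)=\big(F'(v)-F'(u)\big)\big(\xi-B(u,v)\big),\qquad B(u,v):=\frac{\int_u^vy\,dF'(y)}{F'(v)-F'(u)}\in(u,v).\tag{4}$$
This description of $B$ as a conditional mean appears in [10, Theorem 1]. The function $B$ is continuous and strictly increasing in each variable. The cells of $x_1<\dots<x_n$ are intervals separated by the *thresholds* $t_i=B(x_i,x_{i+1})$.

## 3 Optimal $(r,\phi_F)$-quantization ($r\ge2$)

### 3.1 Optimal affine minorants at level $n=1$

**Proposition 3.1.** *Let $r\ge2$ and let $\nu$ be a nonzero finite measure on $U$ satisfying (2). If $\ell$ minimizes $\int(F-\ell)^qd\nu$ over $\mathcal A$, then $\ell=\ell_x$ for some $x\in U$, and*
$$\int(\xi-x)\,\phi(\xi,x)^{q-1}\nu(d\xi)=0 .$$

*Proof.* Set $w=(F-\ell)^{q-1}$. By (2), $w(\xi)(1+\|\xi\|)$ is $\nu$-integrable. If $\int w\,d\nu=0$, then $\ell$ touches $F$, so $\ell=\ell_x$ by P2 and the equation is trivial.

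Otherwise let $x=\int\xi\,w\,d\nu\big/\int w\,d\nu$, which lies in $U$ by P1. For $s\in[0,1]$ we have $(1-s)\ell+s\ell_x\in\mathcal A$. Since $q\ge1$, the $s$-derivative of $(F-(1-s)\ell-s\ell_x)^q$ is bounded by a constant times $(1+\|\xi\|+|F(\xi)|)^q$. We may thus differentiate under the integral at $s=0^+$, and minimality gives
$$0\le-q\int(\ell_x-\ell)\,w\,d\nu=-q\,\big(F(x)-\ell(x)\big)\int w\,d\nu .$$
The equality holds because $\ell_x-\ell$ is affine and $x$ is the barycentre of $w\,d\nu$. Hence $\ell(x)=F(x)$, and $\ell=\ell_x$ by P2. The equation is the definition of $x$. $\square$

### 3.2 Optimal quantizers at all levels

**Theorem 3.1 (Existence).** *Let $r\ge2$, let $n\ge1$, and assume only (2).*

*(a) The function $G_{r,n}$ attains its minimum on $U^n$.*

*(b) If the support of $P$ in $U$ has at least $n$ points, every optimal $n$-quantizer has distinct components and is stationary. In particular its cell boundaries are $P$-negligible.*

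*(c) The sequence $\min G_{r,n}$ strictly decreases while it is positive, and tends to $0$.*

**Examples.** For $d\ge2$, the additive exponential and softplus generators $\sum_ie^{x_i}$ and $\sum_i\log(1+e^{x_i})$ on $\mathbb R^d$ violate (1). To see this, let $x_1\to-\infty$ and keep $x_i=\xi_i$ for $i\ge2$. Both are used with a Gaussian distribution in the numerical section of [3], and both are covered by Theorem 3.1. So are generators whose Hessian degenerates or fails to exist, such as $|x|^a$ with $a>1$.

*Proof.* **Step 1** (*The relaxed problem*). On $\mathcal A^n$ consider
$$\widehat G(\ell^1,\dots,\ell^n)=\int\min_i\,(F-\ell^i)^q\,dP .$$
Then $G_{r,n}(x)=\widehat G(\ell_{x_1},\dots,\ell_{x_n})$. Apply P3 to each component of a minimizing sequence for $\widehat G$. By Fatou's lemma, the value of $\widehat G$ at the limit is at most $\inf\widehat G<\infty$. Replacing any component equal to $-\infty$ by an element of $\mathcal A$ does not increase this value. So $\widehat G$ has a minimizer in $\mathcal A^n$.

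**Step 2** (*Proof of (a)*). Let $(\ell^i)$ be any minimizer of $\widehat G$. Let $(C_i)$ be any Borel partition of $U$ such that $\ell^i=\max_j\ell^j$ on $C_i$. Then $\ell^i$ minimizes $\int_{C_i}(F-\ell)^qdP$ over $\mathcal A$, since a better choice would lower $\widehat G$.

If $P(C_i)>0$, Proposition 3.1 gives $\ell^i=\ell_{x_i}$ with $x_i\in U$. If $P(C_i)=0$, replace $\ell^i$ by $\ell_{x_i}$ for an arbitrary $x_i\in U$. We obtain $G_{r,n}(x)\le\min\widehat G$. Hence $x$ is optimal and $\min G_{r,n}=\min\widehat G$.

**Step 3** (*Proof of (b)*). We adapt the classical arguments, as in [3, 8]. Let $x$ be optimal. If $P(O_i)=0$, deleting $x_i$ leaves the distortion unchanged. Adding a point of the support different from the remaining $n-1$ components then strictly lowers it, which is impossible. So $P(O_i)>0$ for all $i$, and the components are distinct.

The tuple $(\ell_{x_i})$ minimizes $\widehat G$. Every Borel set $C$ with $O_i\subset C\subset\bar C_i$ is the $i$th cell of a partition as in Step 2. Proposition 3.1 therefore yields
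$$\int_C(\xi-x_i)\,\phi(\xi,x_i)^{q-1}P(d\xi)=0 .$$
The choice $C=O_i$ gives (3).

Now let $N=\bar C_i\cap\bar C_j$ with $j\ne i$. Taking $C=O_i\cup N$ shows that the same integral over $N$ vanishes. The affine function $\ell_{x_i}-\ell_{x_j}$ is zero on $N$ and equals $\phi(x_i,x_j)>0$ at $x_i$. Applying its linear part to the integral over $N$ gives $\int_N\phi(\xi,x_i)^{q-1}P(d\xi)=0$. Since $x_i\notin N$, we get $P(N)=0$.

**Step 4** (*Proof of (c)*). If the minimum is positive, some point of the support is not a component of the optimal quantizer, and adding it strictly lowers the distortion. If $(z_k)$ is dense in $U$, then $G_{r,n}(z_1,\dots,z_n)\to0$ by dominated convergence. $\square$

## 4 Optimal $(r,\phi_F)$-quantization ($0<r<2$)

### 4.1 A necessary and sufficient condition in one dimension

Let $U$ be an open interval and let $\omega\in[-\infty,+\infty]$ be one of its endpoints. By P5, the limit
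$$\phi(\xi,\omega):=\lim_{x\to\omega}\phi(\xi,x)\in(0,+\infty]$$
exists. By P3, either $\phi(\cdot,\omega)\equiv+\infty$, or $\phi(\cdot,\omega)$ differs from $F$ by an affine function.

**Definition 4.1.** Let $0<r<2$. The endpoint $\omega$ is *$r$-flat* if, as $\xi\to\omega$,
$$\phi(\xi,\omega)=o\big(|\xi-\omega|^{\frac2{2-r}}\big)\quad(\omega\text{ finite}),\qquad\qquad\phi(\xi,\omega)=o\big(|\xi|^{-\frac r{2-r}}\big)\quad(\omega\text{ infinite}).$$

**Theorem 4.1.** *Let $d=1$ and $0<r<2$.*

*(a) If neither endpoint of $U$ is $r$-flat, every $P$ satisfying (2) has an optimal quantizer at every level.*

*(b) If an endpoint is $r$-flat, some $P$ satisfying (2) has no optimal quantizer at level $1$.*

**Examples.**

- For the Kullback–Leibler, Itakura–Saito and logistic divergences, $\phi(\cdot,\omega)\equiv+\infty$ at both endpoints. Existence holds for every $r>0$.
- For $F(x)=x^a$ on $(0,\infty)$ with $a>1$, we have $\phi(\xi,0)=\xi^a$. Existence for all $P$ holds if and only if $r\ge2-2/a$.
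- For $F(x)=e^x$ and $F(x)=\log(1+e^x)$ on $\mathbb R$, we have $\phi(\cdot,-\infty)=F$. Existence fails for every $r<2$.

Passing to $F(x_1)+x_2^2+\dots+x_d^2$ and $P\otimes\delta_0$, we see that the range $r\ge2$ in Theorem 3.1 is optimal in every $\mathbb R^d$.

### 4.2 Proof of Theorem 4.1

**Step 0** (*Normalization near an endpoint*). Here $0<q<1$, and we set $p=1/(1-q)$. Let $\omega$ be an endpoint for which $f:=\phi(\cdot,\omega)$ is finite. Then $f>0$ and $\phi_f=\phi$. After a reflection and a translation, $\omega$ is the left endpoint and $\omega\in\{0,-\infty\}$. Define two affine functions by
$$(\lambda(\xi),\mu(\xi))=(\xi,1)\ \text{ if }\omega=0,\qquad(\lambda(\xi),\mu(\xi))=(1,-\xi)\ \text{ if }\omega=-\infty .$$
Note that $\lambda>0$ on $U$.

Fix $\xi_0\in U$ with $\mu(\xi_0)>0$. The map $u=\lambda/\mu$ is an increasing bijection from $(\omega,\xi_0)$ onto an interval $(0,u_0)$. Define $\tilde f$ by $f=\mu\cdot\tilde f(u)$. Thus $\tilde f=f$ if $\omega=0$, and $\tilde f(u)=uf(-1/u)$ if $\omega=-\infty$. In the second case $\tilde f'(u)=f(\xi)-\xi f'(\xi)$, which is strictly increasing for $\xi<0$. So $\tilde f$ is positive, $C^1$ and strictly convex in both cases.

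For $x\in(\omega,\xi_0)$ and $v=u(x)$, put
$$y=y(v)=\tilde f'(v),\qquad z=z(v)=vy-\tilde f(v)=\max_{0<u<u_0}\big(yu-\tilde f(u)\big).$$
The tangent to $f$ at $x$ is $y\lambda-z\mu$, so
$$\phi(\xi,x)=f(\xi)-y\lambda(\xi)+z\mu(\xi),\qquad\xi\in U.\tag{5}$$
By the definition of $f$, both $y$ and $z$ tend to $0$ as $v\to0$. Hence $\tilde f(0+)=\tilde f'(0+)=0$, and consequently $y>0$ and $0<z<vy$. Finally, $\omega$ is $r$-flat exactly when $\tilde f(u)=o(u^p)$ as $u\to0$.

**Step 1** (*Proof of (a)*). Suppose that $\omega$ is not $r$-flat. There are $c>0$ and $u_k\to0$ with $cu_k^{p-1}\le\tilde f(u_k)/u_k\le\tilde f'(u_k)$. Choose $v_k\le u_k$ such that $y_k:=y(v_k)=cu_k^{p-1}$. Let $x^k$ be the point with $u(x^k)=v_k$, and let $z_k=z(v_k)$. Since $p/(p-1)=1/q$, we have
$$z_k\le u_ky_k=Cy_k^{1/q}.$$
By (5),
$$\frac{\phi(\xi,x^k)^q-f(\xi)^q}{y_k}\longrightarrow-qf(\xi)^{q-1}\lambda(\xi)<0 .$$
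By subadditivity of $s\mapsto s^q$, the left side is at most $C^q|\mu(\xi)|^q$. Let $\nu$ be any nonzero finite measure on $U$ satisfying (2). The reverse Fatou lemma gives
$$\int\phi(\xi,x^k)^q\,\nu(d\xi)<\int\phi(\xi,\omega)^q\,\nu(d\xi)\quad\text{for large }k.\tag{6}$$

Now take a minimizing sequence for $G_{r,n}$ which converges in $[-\infty,+\infty]^n$ to some $\bar x$. By Fatou's lemma,
$$\int\min_i\phi(\xi,\bar x_i)^q\,P(d\xi)\le\inf G_{r,n}.$$
Partition $U$ into Borel sets $C_i$ on which the minimum is attained at index $i$. Suppose that $\bar x_i$ is an endpoint. If $P(C_i)=0$, replace it by any point of $U$. Otherwise $\phi(\cdot,\bar x_i)$ is finite, and (6) with $\nu=P|_{C_i}$ provides a point of $U$ with smaller cost on $C_i$. These replacements produce an optimal quantizer in $U^n$.

**Step 2** (*Estimates at a flat endpoint*). Assume now that $\tilde f(u)=o(u^p)$. Set
$$\Delta(u,v)=\big(\tilde f(u)-yu+z\big)^q-\tilde f(u)^q,\qquad R(u)=u\tilde f(u)^{q-1},\qquad c_q=\frac{2^q-1}{3^q}.$$
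Flatness means that $R(u)\to\infty$ as $u\to0$. If $u\le z/(3y)$, then $u<v$ and $\tilde f(u)\le uy\le z/3$. Therefore
$$\Delta(u,v)\ge c_qz^q\quad\text{whenever }u\le z/(3y).\tag{7}$$

For arbitrary $u$, let $s=\min(1,yu/\tilde f(u))$. Since $(1-s)^q\ge1-s$,
$$-\Delta(u,v)\le s\tilde f(u)^q\le R(u)\,y.\tag{8}$$

Call $u$ a *record point* if $\tilde f(\eta u)\le\eta^p\tilde f(u)$ for all $\eta\in(0,1]$. There are arbitrarily small record points, because $\tilde f(u)/u^p$ attains its maximum on every interval $(0,\varepsilon]$. If $u$ is a record point, the choice $\eta=(s/2)^{1/(p-1)}$ gives
$$z\ge y\eta u-\tilde f(\eta u)\ge\tilde f(u)(s\eta-\eta^p)=\tilde f(u)(s/2)^{1/q}.$$
Hence
$$-\Delta(u,v)\le s\tilde f(u)^q\le2z^q\quad\text{for every record point }u.\tag{9}$$
For a fixed record point $u$ and small $v$, the last inequality reads $R(u)y\le2z^q$. Since $R(u)\to\infty$, it follows that $z(v)^q/y(v)\to\infty$ as $v\to0$.

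**Step 3** (*Proof of (b)*). Fix $\rho\in(0,1)$ with $c_q\rho/(1-\rho)>3$. Start from a record point $u_1$ and set $v_0=u_1$. Given $u_1,\dots,u_k$ and $v_{k-1}$, choose $v_k\in(0,v_{k-1}/2]$ so small that
$$y(v)\sum_{j\le k}\rho^jR(u_j)\le\rho^{k+1}z(v)^q\quad\text{for all }v\le v_k .$$
Then choose a record point $u_{k+1}\le u_k/2$ such that $u_{k+1}\le z(v)/(3y(v))$ for all $v\in[v_k,u_1]$.

Let $v\in(v_k,v_{k-1}]$. We use (8) for $j<k$, (9) for $j=k$ and (7) for $j>k$. This gives
$$\sum_{j\ge1}\rho^j\Delta(u_j,v)\ge\rho^kz^q\Big(-1-2+\frac{c_q\rho}{1-\rho}\Big)>0.\tag{10}$$

Let $\xi_j$ be the point with $u(\xi_j)=u_j$, and let $P$ be proportional to $\sum_j\rho^j\mu(\xi_j)^{-q}\delta_{\xi_j}$. This measure is finite and satisfies (2), because $1+|\xi|+|F(\xi)|\le C\mu(\xi)$ on $(\omega,\xi_1]$.

By (5) and (10), $G_{r,1}(x)>\int f^qdP$ for $x\le\xi_1$. By P5, $G_{r,1}(x)\ge G_{r,1}(\xi_1)$ for $x\ge\xi_1$. On the other hand, (5) and dominated convergence show that $G_{r,1}(x)\to\int f^qdP$ as $x\to\omega$. So the infimum is not attained. $\square$

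## 5 Dimension $d=1$: uniqueness and log-concavity

### 5.1 Main results

In this section $U$ is an open interval.

**Theorem 5.1 (Uniqueness).** *Let $r\ge2$ and let $P$ satisfy (2). Assume that there is an increasing $C^1$-diffeomorphism $T$ from an open interval $V$ onto $U$ such that:*

*(i) the function $S=F'\circ T$ is $C^1$, and $T'$ and $S'$ are positive and log-concave;*

*(ii) $P$ is the image under $T$ of a distribution with a log-concave density on $V$.*

*Then $P$ has exactly one stationary quantizer at each level, and it is the unique optimal quantizer. In particular, this holds when $F''$ is positive and log-concave and $P$ has a log-concave density.*

**Theorem 5.2 (Converse).** *Let $r\ge2$ and $n\ge2$ be fixed. Assume that every distribution with a log-concave density and compact support in $U$ has a unique optimal $n$-quantizer.*

*(a) If $F$ is $C^4$ and $F''>0$, then $F''$ is log-concave.*

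*(b) If $r=n=2$, then, with no further assumption, $F$ is $C^2$ and $F''$ is positive and log-concave.*

**Examples.** Assumption (2) is understood throughout.

- With $T=\mathrm{id}$, Theorem 5.1 covers the softplus and exponential divergences and $F(x)=x^a$ on $(0,\infty)$ with $a\ge2$, for all $r\ge2$.
- The generators $x\log x$, $-\log x$, $x\log x+(1-x)\log(1-x)$ and $x^a$ with $1<a<2$ have strictly log-convex second derivatives. By Theorem 5.2, for each of them and all $r\ge2$, $n\ge2$, some log-concave distribution has at least two optimal $n$-quantizers.
- With $T=\exp$, condition (i) holds whenever $F''(x)=cx^\kappa$ with $c>0$ and $\kappa\in\mathbb R$. So the Kullback–Leibler, Itakura–Saito and all norm-like divergences have unique quantizers when $\log X$, $X\sim P$, has a log-concave density. This includes the gamma, Weibull, log-normal and Pareto distributions. For powers of the distance, uniqueness for Pareto distributions is known [7].
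- For the logistic divergence, take $T(\tau)=1/(1+e^{-\tau})$, so that $S(\tau)=\tau$. Uniqueness holds for all Beta and logit-normal distributions.

### 5.2 The toolbox

For a positive log-concave function $\psi$ and $\theta>0$, the ratio $\psi_\theta(\tau)=\psi(\tau+\theta)/\psi(\tau)$ is non-increasing where it is defined. Under condition (i), set
$$D(\tau,c)=\phi(T(\tau),T(c)),\qquad w(\tau,c)=|T(\tau)-T(c)|\,D(\tau,c)^{q-1}.$$

**Lemma 5.1 (Shifts).** *Let $q\ge1$ and $\theta>0$. Put $K=(S')_\theta(T')_\theta$ and $L=(T')_\theta K^{q-1}$. If $\tau\ne c$ and $\tau,c,\tau+\theta,c+\theta\in V$, then*
$$K(\tau\vee c)\le\frac{D(\tau+\theta,c+\theta)}{D(\tau,c)}\le K(\tau\wedge c),\qquad L(\tau\vee c)\le\frac{w(\tau+\theta,c+\theta)}{w(\tau,c)}\le L(\tau\wedge c).$$

*Proof.* We have
$$D(\tau,c)=\int_c^\tau\!\!\int_c^sS'(s')\,T'(s)\,ds'\,ds,\qquad T(\tau)-T(c)=\int_c^\tau T'(s)\,ds .$$
The shift multiplies these integrands by $(S')_\theta(s')(T')_\theta(s)$ and $(T')_\theta(s)$ respectively, where $s$ and $s'$ lie between $c$ and $\tau$. The bounds follow because both ratios are non-increasing and $q-1\ge0$. $\square$

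**Lemma 5.2 (Two cells).** *Let $r=2$. Let $P$ satisfy (2) and have a density proportional to $h$, where $h$ is continuous and positive on an open interval carrying $P$. For $t$ in this interval, let $u(t)$ and $v(t)$ be the conditional means of $P$ on $\{\xi<t\}$ and $\{\xi>t\}$. Set*
$$H(t)=\int_{\xi<t}\phi(\xi,u(t))h(\xi)\,d\xi+\int_{\xi>t}\phi(\xi,v(t))h(\xi)\,d\xi .$$
*Then $H'(t)$ has the sign of $t-B(u(t),v(t))$, and the threshold of any optimal $2$-quantizer minimizes $H$.*

*Proof.* Let $M_-=\int_{\xi<t}h$ and $M_+=\int_{\xi>t}h$. Then $H=\int Fh-M_-F(u)-M_+F(v)$ and
$$u'=h(t)(t-u)/M_-,\qquad v'=h(t)(v-t)/M_+ .\tag{11}$$
Thus $H'(t)=h(t)(\phi(t,u)-\phi(t,v))$, and (4) gives its sign. Moreover $H(t)/\int h\ge\min G_{2,2}$. By Theorem 3.1(b), equality holds at an optimal threshold. $\square$

The converse uses the following test densities. Fix $[a,b]\subset U$ and $a<m\le m'=m+\delta<b$. Let $\sigma=(\sigma_1,\sigma_2)$ belong to the triangle $\Sigma=\{\sigma_1,\sigma_2\ge0,\ \sigma_1+\sigma_2\le1\}$. Define
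$$h(\xi)=\begin{cases}e^{-(m-\xi)/\sigma_1},&a\le\xi<m,\\ 1,&m\le\xi\le m',\\ e^{-(\xi-m')/\sigma_2},&m'<\xi\le b,\end{cases}\tag{12}$$
where an exponential with $\sigma_j=0$ is read as $0$. For $(\delta,\sigma)\ne0$, let $P_{\delta,\sigma}$ be the log-concave distribution with density proportional to $h$. The next lemma places the extreme thresholds exactly at the kinks of $h$.

**Lemma 5.3 (Thresholds at the kinks).** *Make the uniqueness assumption of Theorem 5.2, with $F$ only $C^1$. Let $t_1<\dots<t_{n-1}$ be the thresholds of the optimal $n$-quantizer of $P_{\delta,\sigma}$.*

*(a) Let $n=2$ and $\delta=0$. For each $\varepsilon\in(0,1]$ there are $\sigma_1,\sigma_2>0$ with $\sigma_1+\sigma_2=\varepsilon$ and $t_1=m$.*

*(b) Let $n\ge3$. For each small $\delta>0$ there is $\sigma\in\Sigma$ with $\sigma_1,\sigma_2>0$, $t_1=m$ and $t_{n-1}=m'$.*

*Proof.* By (3) and P1, the components of the optimal quantizer lie in the interior of the support. Hence so do its thresholds.

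The law $P_{\delta,\sigma}$ depends continuously on $(\delta,\sigma)\ne0$ in total variation, and $\phi$ is bounded on $[a,b]^2$. Along a convergent sequence of parameters, every cluster point of the ordered optimal quantizers is therefore optimal for the limit. By uniqueness, the ordered optimal quantizer is continuous in the parameters. So is
$$A=(A_1,A_2)=(m-t_1,\ t_{n-1}-m').$$
Since the thresholds are interior to the support, $A_j<0$ when $\sigma_j=0$.

(a) Here $A_2=-A_1$. So $A_1$ takes opposite signs at the two ends of the segment $\sigma_1+\sigma_2=\varepsilon$, and it vanishes in between.

(b) On the side $\sigma_1+\sigma_2=1$ of $\Sigma$, the sum $A_1+A_2=t_{n-1}-t_1-\delta$ is positive when $\delta=0$. By compactness it is positive there for all small $\delta$. Fix such a $\delta>0$. The continuous field $A$ then points strictly outward across each side of $\Sigma$. Hence $\sigma\mapsto\sigma-\eta A(\sigma)$ maps $\Sigma$ into itself for small $\eta>0$. Brouwer's theorem gives a zero of $A$, and at this zero $\sigma_1,\sigma_2>0$. $\square$

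### 5.3 Proof of the uniqueness result (Theorem 5.1)

We compare two stationary quantizers by sliding one against the other. The underlying idea is classical: under log-concavity, translating a cell moves its centre by at most the same amount (see [9, 11, 13], and [10] for the thresholds).

In view of Theorem 3.1, it suffices to show that there is at most one stationary quantizer. Let $h$ be the density in (ii), and let $(a,b)$ be the interior of $\{h>0\}$. The function $h$ is continuous on $(a,b)$.

Pull back the components and thresholds of a stationary quantizer by $T$. By (3) and P1, we get points
$$a=s_0<c_1<s_1<\dots<c_n<s_n=b$$
which satisfy
$$D(s_i,c_i)=D(s_i,c_{i+1})\quad(1\le i<n),\qquad\int_{s_{i-1}}^{c_i}w(\cdot,c_i)h=\int_{c_i}^{s_i}w(\cdot,c_i)h\quad(1\le i\le n).\tag{13}$$
These integrals are finite by (2).

Let $(c',s')$ be a different solution. Let $\theta$ be the largest of the differences $c_i'-c_i$ ($1\le i\le n$) and $s_i'-s_i$ ($1\le i<n$). Exchanging the two solutions if necessary, we may assume $\theta>0$.

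**Step 1** (*The maximum is attained at a threshold*). Suppose that $s_i'=s_i+\theta$ with $1\le i<n$. Then $c_i'\le c_i+\theta<s_i'$ and $s_i<c_{i+1}'-\theta\le c_{i+1}$. By P5, Lemma 5.1 and (13),
$$\begin{aligned}D(s_i',c_i')&\ge D(s_i+\theta,c_i+\theta)\ge K(s_i)D(s_i,c_i)=K(s_i)D(s_i,c_{i+1})\\&\ge K(s_i)D(s_i,c_{i+1}'-\theta)\ge D(s_i',c_{i+1}').\end{aligned}$$
The two ends are equal, so every inequality is an equality. The strict monotonicity in P5 gives $c_i'=c_i+\theta$ and $c_{i+1}'=c_{i+1}+\theta$.

**Step 2** (*The maximum is attained at a codeword*). Suppose that $c_i'=c_i+\theta$, and put $\Lambda=L(c_i)h_\theta(c_i)$. We have $s_j'\le s_j+\theta$ for all $j$, including $j=0$ and $j=n$. Lemma 5.1, the monotonicity of $h_\theta$ and (13) give
$$\begin{aligned}\int_{s_{i-1}'}^{c_i'}w(\cdot,c_i')h&\ge\int_{s_{i-1}}^{c_i}w(\tau+\theta,c_i+\theta)h(\tau+\theta)\,d\tau\ge\Lambda\int_{s_{i-1}}^{c_i}w(\cdot,c_i)h\\&=\Lambda\int_{c_i}^{s_i}w(\cdot,c_i)h\ge\Lambda\int_{c_i}^{s_i'-\theta}w(\cdot,c_i)h\ge\int_{c_i'}^{s_i'}w(\cdot,c_i')h .\end{aligned}$$
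Again the two ends are equal. The first and third inequalities then force $s_{i-1}'=s_{i-1}+\theta$ and $s_i'=s_i+\theta$. In the second and fourth, the ratios for $w$ and for $h$ are bounded in the same direction. Equality therefore forces $h_\theta=h_\theta(c_i)$ on $(s_{i-1},s_i)$.

**Step 3** (*Conclusion*). Steps 1 and 2 propagate the maximum to every codeword. Step 2 for $i=1$ and $i=n$ gives $a=a+\theta$ and $b=b+\theta$, that is, $(a,b)=\mathbb R$. The continuous function $h_\theta$ is constant on each cell, hence on $\mathbb R$. Integrating $h(\cdot+\theta)=h_\theta h$ shows that the constant is $1$. So $h$ is a periodic probability density on $\mathbb R$, which is impossible. $\square$

### 5.4 Proof of the converse (Theorem 5.2)

*Proof of (a).* Put $g=F''$ and $k=g'/g$. Suppose that $g$ is not log-concave. Then $k'$ is bounded below by a positive constant on some interval $[a,b]\subset U$. Let $m$ be its midpoint. Below, $c$ and $C$ denote positive constants depending only on $F,a,b,r,n$. On $[a,b]^2$ we have $c(\xi-x)^2\le\phi(\xi,x)\le C(\xi-x)^2$.

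For small $\varepsilon>0$, apply Lemma 5.3, with $\delta=\varepsilon$ if $n\ge3$. We obtain a function $h$ of the form (12) whose optimal quantizer $x_1<\dots<x_n$ has $t_1=m$ and $t_{n-1}=m'$. Thus $h'/h$ is constant on each cell, and $h(t_i)=1$ at each threshold. We shall show that a translation lowers the distortion.

**Step 1** (*Scales*). Let $l=m-x_1$. Equation (3) on the first cell implies
$$\int_0^{x_1-a}s^{r-1}e^{-s/\sigma_1}ds\le C\int_0^ls^{r-1}e^{s/\sigma_1}ds .$$
Recall that $\sigma_1\le1$. If $l\le\min(\sigma_1,(m-a)/2)$, the left side is at least $c\sigma_1^r$ and the right side is at most $Cl^r$, so $l\ge c\sigma_1$. For larger $l$ this bound is obvious. The last cell is treated in the same way. Hence
$$m-x_1\ge c\sigma_1,\qquad x_n-m'\ge c\sigma_2.\tag{14}$$

Moreover $\sigma_1,\sigma_2\le C\varepsilon$. For $n=2$ this holds by construction. For $n\ge3$, we have $\phi(m,x_1)=\phi(m,x_2)$ with $x_2\in(m,m')$. So $m-x_1\le C\varepsilon$, and (14) bounds $\sigma_1$. The same argument bounds $\sigma_2$.

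**Step 2** (*First variation*). Put $t_0(\theta)=a$, $t_n(\theta)=b$, and $t_i(\theta)=t_i+\theta$ for $0<i<n$. By optimality, the function
$$J(\theta)=\sum_{i=1}^n\int_{t_{i-1}(\theta)}^{t_i(\theta)}\phi(\xi,x_i+\theta)^qh(\xi)\,d\xi$$
has a minimum at $\theta=0$. Since $\partial_x\phi(\xi,x)=-g(x)(\xi-x)$,
$$J'(\theta)=\sum_{i=1}^{n-1}h(t_i+\theta)N_i(\theta)-q\sum_{i=1}^ng(x_i+\theta)M_i(\theta),\tag{15}$$
where
$$\begin{aligned}N_i(\theta)&=\phi(t_i+\theta,x_i+\theta)^q-\phi(t_i+\theta,x_{i+1}+\theta)^q,\\ M_i(\theta)&=\int_{t_{i-1}(\theta)-\theta}^{t_i(\theta)-\theta}(\xi-x_i)\,\phi(\xi+\theta,x_i+\theta)^{q-1}h(\xi+\theta)\,d\xi .\end{aligned}$$
By (4) and (3), $N_i(0)=M_i(0)=0$.

**Step 3** (*Second variation*). For $\xi\ne x$, set
$$\kappa(\xi,x)=\partial_\theta\log\phi(\xi+\theta,x+\theta)\big|_{\theta=0}=\frac{\int_x^\xi(\xi-y)g(y)k(y)\,dy}{\int_x^\xi(\xi-y)g(y)\,dy}.$$
This is a weighted mean of $k$ between $x$ and $\xi$. Since $k'\ge c$ and $c\le g\le C$,
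$$\kappa(t_i,x_i)\le k(t_i)-c(t_i-x_i),\qquad\kappa(t_i,x_{i+1})\ge k(t_i)+c(x_{i+1}-t_i).$$
Also $\phi(t_i,x_i)=\phi(t_i,x_{i+1})\ge c(x_{i+1}-x_i)^2$. Therefore
$$N_i'(0)=q\,\phi(t_i,x_i)^q\big(\kappa(t_i,x_i)-\kappa(t_i,x_{i+1})\big)\le-c(x_{i+1}-x_i)^{r+1}.\tag{16}$$

As $h$ is Lipschitz on $[a,b]$ and $\kappa$ is bounded, we may differentiate $M_i$ under the integral. The limits of integration move only at $a$ and $b$. Hence
$$M_i'(0)\ge\int_{t_{i-1}(0)}^{t_i(0)}(\xi-x_i)\phi(\xi,x_i)^{q-1}\Big[(q-1)\kappa(\xi,x_i)+\frac{h'}h(\xi)\Big]h(\xi)\,d\xi-C\big(h(a)+h(b)\big).$$
Because $M_i(0)=0$ and $h'/h$ is constant on the cell, the bracket may be replaced by $(q-1)(\kappa(\xi,x_i)-k(x_i))$. Its product with $\xi-x_i$ is nonnegative, since $k$ is increasing and $q\ge1$. So $M_i'(0)\ge-C(h(a)+h(b))$.

All the $N_i$ and $M_i$ vanish at $0$, and their coefficients in (15) are continuous. Thus $J''(0)$ exists. By (14) and (16),
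$$J''(0)\le\sum_{j=1}^2\big(-c\,\sigma_j^{r+1}+Ce^{-c/\sigma_j}\big).$$
Since $0<\sigma_j\le C\varepsilon$, this is negative for small $\varepsilon$. This contradicts the minimality of $J(0)$. $\square$

*Proof of (b).* Let $\gamma=dF'$. This measure has no atoms and has full support in $U$. Fix $[a,b]\subset U$ and an open interval $I$ with $\bar I\subset(a,b)$. Below, $\eta>0$ is small enough in terms of $I,a,b$.

**Step 1** (*Any two nearby points form an optimal quantizer*). For $y\in I$, put $u=y-\eta$, $v=y+\eta$ and $m=B(u,v)$. An exponential law of scale $s$, conditioned on $[0,l]$, has mean
$$s-\frac l{e^{l/s}-1}.$$
This mean is continuous and strictly increasing in $s$, and tends to $0$ with $s$. So there are $\sigma_1,\sigma_2\in(0,3\eta]$ such that the conditional means of $P_{0,\sigma}$ on $[a,m]$ and $[m,b]$ are $u$ and $v$.

By Lemma 5.3(a), there is $\sigma'$ with $\sigma_1'+\sigma_2'=\sigma_1+\sigma_2$ such that $P_{0,\sigma'}$ has optimal threshold $m$. Its optimal codewords are its two conditional means. Along this segment of parameters, both means strictly decrease as $\sigma_1'$ increases, and so does their image under $B$. Hence $\sigma'=\sigma$. Thus $(u,v)$ is optimal for $P_{0,\sigma}$.

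**Step 2** (*An almost monotone function*). Apply Lemma 5.2 to $P_{0,\sigma}$. With $l=m-a$, formula (11) gives
$$u'(m)\ge\frac{m-u}{\sigma_1}=1-\frac{l/\sigma_1}{e^{l/\sigma_1}-1}>1-\eta^3 .$$
In the same way $v'(m)>1-\eta^3$.

Since $m$ minimizes $H$, there are points $m_j\downarrow m$ with $H'(m_j)\ge0$, that is, $B(u(m_j),v(m_j))\le m_j$. Put $\theta_j=(1-\eta^3)(m_j-m)$. For large $j$, the monotonicity of $B$ yields
$$B(u+\theta_j,v+\theta_j)\le m_j\le B(u,v)+(1+2\eta^3)\theta_j .$$
Define
$$k_\eta(y)=3\eta^{-2}\big(B(y-\eta,y+\eta)-y\big).$$
We have shown that the continuous function $k_\eta(y)-6\eta y$ has a nonpositive lower right Dini derivative at every point of $I$. It is therefore non-increasing on $I$.

**Step 3** (*Passage to the limit*). Set
$$\gamma_\eta(y)=\frac{\gamma([y-\eta,y+\eta])}{2\eta},\qquad\tilde\gamma_\eta(y)=\frac3{4\eta^3}\int\big(\eta^2-(s-y)^2\big)_+\,\gamma(ds).$$
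Both densities converge vaguely to $\gamma$ as $\eta\to0$, and $\tilde\gamma_\eta'=k_\eta\gamma_\eta$. For a nonzero, nonnegative $\chi\in C_c^1(I)$, integration by parts gives
$$Q(\chi):=-\frac{\int\chi'\,d\gamma}{\int\chi\,d\gamma}=\lim_{\eta\to0}\frac{\int\chi\,k_\eta\gamma_\eta}{\int\chi\,\gamma_\eta}.$$
By Step 2, $Q(\chi_1)\ge Q(\chi_2)$ whenever the support of $\chi_1$ lies to the left of that of $\chi_2$. As $I$ is arbitrary, this holds on all of $U$.

Let $g_\varepsilon$ be the convolution of $\gamma$ with a smooth mollifier supported in $[-\varepsilon,\varepsilon]$. Then $(\log g_\varepsilon)'(y)=Q(\chi)$ for a function $\chi$ supported in $[y-\varepsilon,y+\varepsilon]$. Fix a nondegenerate compact interval in $U$, and one test function on each side of it. Comparison with these two functions bounds $(\log g_\varepsilon)'$ on the interval, uniformly for small $\varepsilon$.

The integrals of $g_\varepsilon$ over the interval have a finite positive limit. By the Arzelà–Ascoli theorem, a subsequence of $\log g_\varepsilon$ thus converges uniformly there to a continuous function $W$. On that interval $\gamma(dy)=e^{W(y)}dy$.

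Finally, $(\log g_\varepsilon)'(y_1)\ge(\log g_\varepsilon)'(y_2)$ when $y_2-y_1>2\varepsilon$. Integrating and passing to the limit gives
$$W(y_1+s)-W(y_1)\ge W(y_2+s)-W(y_2),\qquad y_1<y_2,\ s>0 .$$
So $W$ is concave. Hence $F$ is $C^2$ and $F''=e^W$ is positive and log-concave. $\square$

### 5.5 Two explicit counterexamples

**Log-convex $F''$ with $r=n=2$.** Take $F=\cosh$ on $\mathbb R$ and the Laplace density $h(\xi)=e^{-2|\xi|}$. Both $F$ and $F''$ are positive and log-convex, and (2) holds. So the hypotheses of [3, Theorem 8.1] are met.

The only symmetric stationary $2$-quantizer is $(-\frac12,\frac12)$, with threshold $0$. By (11), $u'(0)=v'(0)=1$. Hence
$$\frac d{dt}B(u(t),v(t))\Big|_{t=0}=\tfrac12\coth\tfrac12>1 .$$
By Lemma 5.2, $0$ is a strict local maximum of $H$, so this quantizer is not optimal. An optimal quantizer exists by Theorem 3.1. It is not symmetric, and its mirror image is a second optimal quantizer.

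The error in [3] is in the log-convex case of Step 3 of the proof of Theorem 8.1. In the notation used there, the monotonicity of $u\mapsto\partial_v\Phi(u,v)$ yields $\partial_v\Phi(u,v)\ge0$ for $u\le v$. The proof uses the opposite sign.

**Log-concave $F''$ with $r<2$ and $n=1$.** Take $F=\log\cosh$, so that $F''=\cosh^{-2}$ is log-concave. Let $P$ be uniform on $[-l,l]$. The function $G_{r,1}$ is even and continuous, and by P5 it attains its minimum in $[-l,l]$.

For fixed $x$, we have $\phi(l\xi,x)/l\to|\xi|-\xi\tanh x$ uniformly on $[-1,1]$ as $l\to\infty$. Therefore
$$l^{-q}G_{r,1}(x)\longrightarrow\frac{(1-\tanh x)^q+(1+\tanh x)^q}{2(q+1)}.$$
Since $q<1$, this limit is smaller at $x=1$ than at $x=0$. For large $l$, the point $0$ is not optimal, so there are at least two minimizers.

The range $r\ge2$ in Theorem 5.1 is therefore optimal. The example also answers negatively the question of uniqueness at level one for $r<2$, left open after Proposition 7.1 of [3].
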